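# Shortest path with uniform acceleration constraints: exact algorithms and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bounded Acceleration Shortest Path problem (BASP) asks for the fastest route of a vehicle in a graph with speed limits and acceleration bounds. Ardizzoni, Consolini, Laurini and Locatelli proved it NP-hard and asked whether it remains so when all arcs have the same acceleration bounds. We solve this case exactly with $O(m^2\log m)$ arithmetic operations, comparisons and square roots, where $m$ is the number of arcs. The bound extends to speed-dependent acceleration bounds and position-dependent speed limits, if computations on a single arc have unit cost. For a vehicle of positive length, such as a train, and limits that are constant on each arc, we give an exact algorithm with $O(m^3)$ operations. For constant bounds, constant limits and rational data, a route within $\epsilon$ of the optimum is found in bit time polynomial in the input size and $\log(1/\epsilon)$. This task becomes NP-hard as soon as any two distinct pairs of bounds are allowed. Finally, under the $k$-Cycle Hypothesis, the exponent 2 cannot be lowered.

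**Keywords** Shortest path · Speed planning · Exact algorithms · Complexity

## 1 Introduction

Let $G=(V,A)$ be a directed graph with $n$ nodes and $m$ arcs, and let $o\ne d$ be two of its nodes. The Shortest Path Problem (SPP) asks for the cheapest member of the set $\mathcal P_{od}$ of directed paths from $o$ to $d$. With fixed nonnegative arc costs, Dijkstra's algorithm solves it in $O(m+n\log n)$ operations. Variants in which an arc interacts with the rest of the path behave in very different ways. Time-dependent costs with the first-in first-out property are harmless [6], while a single resource constraint makes the problem NP-hard [10].

The inertia of a vehicle creates such an interaction, since the time spent on an arc depends on the arcs before and after it. Along a fixed path, the fastest speed profile is well understood (see, for instance, [5]). The difficulty lies in choosing the path. In the railway literature, Nagarajan and Ranade [12] proved that inserting a train with bounded acceleration into an existing timetable is NP-hard. Fu and Dessouky [9] treated the routing of one train over double-track segments as a state-dependent SPP. They report NP-hardness for their model and give a heuristic that is exact under conditions on the data.

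Ardizzoni, Consolini, Laurini and Locatelli introduced the Bounded Acceleration SPP (BASP) to route automated guided vehicles in warehouses. Their exact algorithm in [4] is exponential in a parameter that bounds the number of nodes spanned by an acceleration phase followed by a braking phase. In [3] they proved that BASP is NP-hard. They also gave a pseudo-polynomial algorithm, and an approximation algorithm whose running time depends on the numerical values of the data.

The reduction in [3] needs one arc whose acceleration bounds differ from those of the others. The *uniform* case, in which the bounds belong to the vehicle, was left open in [3, Remark 4.1]. For that case, [3, Proposition 5.4] shows that optimal paths do not repeat nodes. To the best of our knowledge, no exact algorithm with polynomially many operations was known.

In this paper we settle the uniform case. Operations on real numbers are counted as specified in Remark 2.1.

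- For a point vehicle, an optimal path is found with $O(m^2\log m)$ operations (Theorem 5.1). The acceleration bounds may depend on the speed, and the limits may vary along the arcs.
- A vehicle of positive length must respect the limits of all the arcs it occupies. Although it can occupy exponentially many sets of arcs, $O(m^3)$ operations suffice when the limit is constant on each arc (Theorem 6.1).
- For a point vehicle with rational data, constant limits, and constant bounds drawn from a fixed set of pairs, high-precision solution takes polynomial bit time if the set has one element, and is NP-hard otherwise (Theorem 6.2).
- Under the $k$-Cycle Hypothesis, the uniform case has no $O(m^{2-\eta})$ algorithm for any $\eta>0$ (Corollary 4.1).

The algorithms rest on the fact that the speed profiles imposed by an earlier and by a later part of a path cross at most once. We borrow from [3] the graph of node–speed pairs and the idea that a detour made to gain speed does not pay. Speeding up Dijkstra's algorithm through the Monge property is an idea of Fakcharoenphol and Rao [8].

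The paper is organized as follows. Section 2 defines the problem, and Sect. 3 studies optimal profiles along paths. Section 4 contains the hardness results. Sections 5 and 6 present the algorithms for point vehicles and for vehicles of positive length. Two computations are deferred to the Appendix.

## 2 Problem description and motivation

Paths may repeat nodes, and those that do not are called elementary. Parallel arcs are allowed. We assume that $\mathcal P_{od}\neq\emptyset$ and that no node is isolated, so that $n\le 2m$. Each arc $e$, from node $e^-$ to node $e^+$, has:

- a length $\ell_e\ge0$;
- a continuous speed limit $u_e:[0,\ell_e]\to(0,\infty)$.

Limits with jumps are obtained by subdividing arcs. The vehicle has:

- a length $\lambda\ge0$;
- continuous functions $\alpha,\beta:[0,\infty)\to(0,\infty)$ such that its speed $v$ obeys $-\beta(v)\le\dot v\le\alpha(v)$.

The dependence on $v$ allows for limited motor power and for drag. What matters is that $\alpha$ and $\beta$ do not depend on the arc. Their values above the largest speed limit are irrelevant, and we take them constant there. Set

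$$
\Phi(v)=\int_0^v\frac{y\,dy}{\alpha(y)},\quad 
\Psi(v)=\int_0^v\frac{y\,dy}{\beta(y)},\quad
t_\alpha(v)=\int_0^v\frac{dy}{\alpha(y)},\quad 
t_\beta(v)=\int_0^v\frac{dy}{\beta(y)},
$$

and $H=\Phi+\Psi$. The four integrals are the distances and times needed to reach speed $v$ from rest and to stop from speed $v$. The functions $\Phi,\Psi,H$ are increasing bijections of $[0,\infty)$.

Let $P\in\mathcal P_{od}$ have length $\ell(P)$. The vehicle starts at rest with its front at $o$ and stops with its rear at $d$. For $\lambda>0$, it thus moves between two bays that are not part of $G$. The position $s$ of its front ranges over $[0,\Lambda]$, where $\Lambda=\ell(P)+\lambda$.

A speed profile $U(s)\ge0$ is *admissible* if it satisfies the integral form of the acceleration bounds,

$$
\Phi(U(s'))-\Phi(U(s))\le s'-s,\qquad \Psi(U(s))-\Psi(U(s'))\le s'-s\qquad(s\le s'). \tag{1}
$$

It is *feasible* if, in addition, $U(0)=U(\Lambda)=0$ and the limit at each point $x$ of $P$ is respected for all $s\in[x,x+\lambda]$. Let $T(P)$ be the least value of $\int_0^\Lambda ds/U(s)$ over feasible profiles. *Uniform BASP* is the problem

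$$
T^*=\min_{P\in\mathcal P_{od}}T(P).
$$

In the *basic case*, $\alpha\equiv a$, $\beta\equiv b$ and each $u_e$ is constant. The basic case with $\lambda=0$ is the one left open in [3].

For each arc we define

$$
\varphi_e=\min_{0\le \xi\le\ell_e}\{\Phi(u_e(\xi))+\ell_e-\xi\},\qquad 
\psi_e=\min_{0\le \xi\le\ell_e}\{\Psi(u_e(\xi))+\xi\}.
$$

We denote by $c_e(v,v')$ the minimum time for a point vehicle to traverse $e$ with feasible end speeds $v,v'$. If $u_e$ is constant, then $\varphi_e=\Phi(u_e)$, $\psi_e=\Psi(u_e)$ and

$$
c_e(v,v')=t_\alpha(y)-t_\alpha(v)+t_\beta(y)-t_\beta(v')+\frac{x-H(y)}{u_e},
$$

where $x=\Phi(v)+\ell_e+\Psi(v')$ and $y=\min\{u_e,H^{-1}(x)\}$.

**Remark 2.1** An *operation* is an arithmetic operation or comparison of reals, or an evaluation of $\Phi,\Psi,t_\alpha,t_\beta,\Phi^{-1},\Psi^{-1}$ or $H^{-1}$. For nonconstant limits, we also count an evaluation of $\varphi_e$, $\psi_e$ or $c_e$ as one operation. In the basic case, only arithmetic, comparisons and square roots are needed. Bit complexity is treated in Sect. 6.1.

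## 3 Minimum traveling time along paths

A *restriction* $\rho=(l,r,u)$, with $l\le r$ and $u\geq 0$, is the requirement that $U\le u$ on $[l,r]$. Its *cone* is the function on $\mathbb R$ given by

$$
C_\rho(s)=\begin{cases}\Psi^{-1}(\Psi(u)+l-s)& s\le l,\\ u& l\le s\le r,\\ \Phi^{-1}(\Phi(u)+s-r)& s\ge r.\end{cases}
$$

By (1), $C_\rho$ is the largest admissible profile that obeys $\rho$. Also by (1), admissible profiles are continuous, and an infimum of admissible profiles is admissible.

The restrictions of a path $P$ are the start $(0,0,0)$, the stop $(\Lambda,\Lambda,0)$, and $(x,x+\lambda,u)$ for each point of each arc, where $x$ is the position of the point and $u$ is its limit. Hence the minimum $U_P$ of their cones is the optimal profile. This is a form of the characterization in [5]. We regard $U_P$ as defined on all of $\mathbb R$.

For an occurrence of an arc $e$ in $P$, let $C_e$ be the minimum of the cones of its points. If $e$ occupies $[x_1,x_2]$, then

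$$
\begin{aligned}
\Phi(C_e(s))&=\varphi_e+s-x_2-\lambda &&(s\ge x_2+\lambda),\\ 
\Psi(C_e(s))&=\psi_e+x_1-s &&(s\le x_1).
\end{aligned}\tag{2}
$$

We treat the start as a fictitious arc $\hat o$ ending at $o$, and the stop as a fictitious arc $\hat d$ beginning at $d$. Their cones are $C_{\hat o}$ and $C_{\hat d}$. With $\varphi_{\hat o}=\psi_{\hat d}=\lambda$, the first line of (2) holds for $\hat o$ and the second for $\hat d$.

We say that $(l,r,u)$ *precedes* $(l',r',u')$ if $l\le l'$ and $r\le r'$. The restrictions of a path precede one another in their natural order. We write $x^+=\max\{x,0\}$ for real $x$.

**Lemma 3.1** *Let $\mathcal R,\mathcal R'$ be nonempty compact sets of restrictions, such that each member of $\mathcal R$ precedes each member of $\mathcal R'$. Let $C,C'$ be the minima of their cones. Then there is $\sigma\in[-\infty,+\infty]$ such that $C(s)\le C'(s)$ for $s\le\sigma$ and $C'(s)\le C(s)$ for $s\ge\sigma$.*

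*Proof* Take $\sigma=\sup\{s: C(s)<C'(s)\}$. By continuity, it suffices to exclude points $s_1<s_2$ with $C'(s_1)<C(s_1)$ and $C(s_2)<C'(s_2)$. Suppose they exist. Let $\rho=(l,r,u)\in\mathcal R$ attain $C(s_2)$, and let $\rho'=(l',r',u')\in\mathcal R'$ attain $C'(s_1)$. Then

$$
C_{\rho'}(s_1)<C_\rho(s_1),\qquad C_\rho(s_2)<C_{\rho'}(s_2).
$$

Assume $u\le u'$. For $s\le r$,

$$
\Psi(C_\rho(s))=\Psi(u)+(l-s)^+\le\Psi(u')+(l'-s)^+\le\Psi(C_{\rho'}(s)),
$$

so $s_1>r$. By (1), we get the contradiction

$$
\Phi(C_{\rho'}(s_2))\le\Phi(C_{\rho'}(s_1))+s_2-s_1<\Phi(C_\rho(s_1))+s_2-s_1=\Phi(C_\rho(s_2)).
$$

If $u\ge u'$, the symmetric computation gives $C_{\rho'}\le C_\rho$ on $[l',\infty)$, so $s_2<l'$. Then $\Psi(C_\rho(s_1))\le\Psi(C_\rho(s_2))+s_2-s_1<\Psi(C_{\rho'}(s_1))$, again a contradiction. □

It follows that a shortcut cannot hurt, provided that its own limits are not binding.

**Lemma 3.2** *Let $P=P_1QP_2$ and $P'=P_1Q'P_2$ belong to $\mathcal P_{od}$, with $\ell(Q')\le\ell(Q)$. If $U_{P'}$ does not change when the restrictions of the arcs of $Q'$ are dropped, then $T(P')\le T(P)$.*

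*Proof* Along $P'$, let $C$ be the minimum of the cones of the start and of $P_1$. Let $C'$ be the minimum of those of $P_2$ and of the stop. Then $U_{P'}=\min\{C,C'\}$. With $\Lambda'=\ell(P')+\lambda$, Lemma 3.1 gives $\sigma\in[0,\Lambda']$ such that

$$
T(P')=\int_0^\sigma\frac{ds}{C(s)}+\int_\sigma^{\Lambda'}\frac{ds}{C'(s)}.
$$

Put $\Delta=\ell(Q)-\ell(Q')$. For all $s$ we have $U_P(s)\le C(s)$ and $U_P(s+\Delta)\le C'(s)$. Integrating $1/U_P$ over $[0,\sigma]$ and $[\sigma+\Delta,\Lambda'+\Delta]$ proves the claim. □

**Remark 3.1** With $Q'$ empty, the lemma shows that deleting a cycle increases neither $T$ nor $\ell$. So an optimal path of least length exists, and any optimal path can be made elementary. This extends [3, Proposition 5.4]. In particular, a long vehicle never needs to run into itself.

We next describe shortcuts to which the lemma applies. Empty paths are allowed in the following definitions.

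- For $e\in A\cup\{\hat o\}$, a path from $e^+$ is a *forward path from $e$* if each of its arcs $f$ satisfies $\varphi_e+x\le\varphi_f$, where $x$ is the distance from the beginning of the path to the end of $f$.
- For $e\in A\cup\{\hat d\}$, a path to $e^-$ is a *backward path to $e$* if each of its arcs $f$ satisfies $\psi_e+x\le\psi_f$, where $x$ is the distance from the beginning of $f$ to the end of the path.

**Lemma 3.3** *If $e$ is immediately followed by a forward path from $e$, or immediately preceded by a backward path to $e$, then $C_f\ge C_e$ for every arc $f$ of that path.*

*Proof* We treat the forward case, the other being symmetric. Place the end of $e$ at $0$, so that $C_e$ is nondecreasing on $[0,\infty)$. Let $f$ begin at $x_1$, and let $\xi\in[0,\ell_f]$. By (2),

$$
\Phi(C_e(x_1+\xi+\lambda))=\varphi_e+x_1+\xi\le\varphi_f-\ell_f+\xi\le\Phi(u_f(\xi)).
$$

Thus the admissible profile $C_e$ obeys every restriction of $f$. □

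Let $D_e(i)$ be the least length of a forward path from $e$ that ends at node $i$. Let $D'_e(i)$ be the least length of a backward path to $e$ that begins at $i$. These values are $+\infty$ if there is no such path.

A forward path remains forward when a prefix is replaced by a shorter forward path. Hence $D_e$ is computed by Dijkstra's algorithm, relaxing an arc $f$ only if $\varphi_e+D_e(f^-)+\ell_f\le\varphi_f$. The computation of $D'_e$ is symmetric. All these values are obtained with $O(m^2\log m)$ operations.

Finally, we rewrite $T(P)$. The function $t_\alpha\circ\Phi^{-1}$ is a primitive of $1/\Phi^{-1}$, and the latter vanishes at infinity. Therefore, for all $s_1,s_2\in\mathbb R$ and $v_1,v_2\ge0$,

$$
\lim_{R\to\infty}\left[\int_{s_1}^R\frac{ds}{\Phi^{-1}(\Phi(v_1)+s-s_1)}-\int_{s_2}^R\frac{ds}{\Phi^{-1}(\Phi(v_2)+s-s_2)}\right]=t_\alpha(v_2)-t_\alpha(v_1). \tag{3}
$$

The mirror identity holds for $\Psi$ and $t_\beta$. Since $U_P=C_{\hat o}$ for $s\le0$ and $U_P=C_{\hat d}$ for $s\ge\Lambda$, identity (3) with $v_1=v_2=0$ gives

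$$
T(P)=\int_{\mathbb R}\left(\frac1{U_P(s)}-\frac1{C_{\hat o}(s)}\right)ds. \tag{4}
$$

Here and below we ignore the finitely many points at which a profile vanishes.

## 4 Complexity results

Before presenting the algorithms, we show what cannot be expected from them. In this section $\lambda=0$ and the limit is constant on each arc.

### 4.1 NP-hardness with two pairs of bounds

Fix a nonempty set $S$ of pairs of positive rationals. In the problem BASP($S$), each arc has its own constant acceleration and deceleration bounds $(a_e,b_e)\in S$, as in [3]. Lengths, limits and a tolerance $\epsilon>0$ are rationals written in binary. The task is to find a path with $T(P)\le T^*+\epsilon$.

**Proposition 4.1** *If $|S|\ge2$, then BASP($S$) is NP-hard, even on acyclic graphs with a single speed limit.*

The proof is in Appendix A. It refines the reduction from Partition in [3], whose exceptional arc has bounds that tend to zero as the instance grows. Here any fixed difference between two pairs, however small, is enough.

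### 4.2 A quadratic lower bound

In the uniform case, the speed can still record where the vehicle entered a subgraph. This allows BASP to search for cycles.

**Proposition 4.2** *Let $G_0$ be a directed graph with positive integer weights, and let $B$ be a positive integer. With a linear number of operations one can construct an integer $t$ and a basic instance, with $a=b=1$ and two speed limits, such that $T^*\le t$ if and only if $G_0$ has a cycle of weight at most $B$.*

*Proof* Let the nodes of $G_0$ be $1,\dots,N$, and set

$$
q_i=2Bi,\qquad x_i=\frac{q_i^2-B-1}{2},\qquad Z=2BN+1,\qquad t=2Z-1.
$$

Call an arc *slow* if its limit is $1$ and *fast* if its limit is $Z$. Add to $G_0$ a copy $i'$ of each node $i$, with the same outgoing arcs. All arcs so far are fast, and their lengths are their weights. Join a new node $o$ to each $i'$ by a slow arc of length $Z-q_i$ followed by a fast arc of length $x_i$. Join each $j$ to a new node $d$ by a fast arc of length $x_j$ followed by a slow arc of length $Z-q_j$.

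A path $P\in\mathcal P_{od}$ corresponds to a nonempty path of $G_0$, say from $i$ to $j$, of weight $\omega\ge1$. Its slow arcs take times $Z-q_i+\frac12$ and $Z-q_j+\frac12$. Its fast part begins and ends at speed $1$, and so takes time at least $2(y-1)$, where

$$
y^2=1+x_i+\omega+x_j=\tfrac12(q_i^2+q_j^2)+\omega-B.
$$

Hence $T(P)\ge t+2y-q_i-q_j$, with equality if $y\le Z$.

The inequality $2y\le q_i+q_j$ is equivalent to $(q_i-q_j)^2\le4(B-\omega)$. Since $(q_i-q_j)^2\ge4B^2$ for $i\ne j$, it holds exactly when $i=j$ and $\omega\le B$. In that case $y\le q_i\le Z$, so $T(P)\le t$. A closed path of weight at most $B$ contains a cycle of weight at most $B$, which completes the proof. □

The *$k$-Cycle Hypothesis* (see [2]) states that for every $\eta>0$ there is a $k$ such that no algorithm, even a randomized one, detects a directed cycle with $k$ arcs in $m$-arc graphs in time $O(m^{2-\eta})$.

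**Corollary 4.1** *Under the $k$-Cycle Hypothesis, there is no $\eta>0$ for which $T^*\le t$ can be decided in time $O(m^{2-\eta})$. This holds even in the basic case with $a=b=1$, two speed limits, and polynomially bounded half-integer data.*

*Proof* We use color-coding [1]. Give each node a random residue modulo $k$, and keep only the arcs along which the residue increases by one. The number of arcs of every surviving cycle is a multiple of $k$, and a given $k$-cycle survives with probability at least $k^{-k}$. Apply Proposition 4.2 with unit weights and $B=k$, and repeat $O(k^k)$ times. □

## 5 Exact algorithm

In this section $\lambda=0$, and the limits may vary along the arcs. The approximation algorithm of [3] restricts the speeds at the nodes to a uniform grid. We show that a suitable set of at most $2m+2$ speeds per node causes no error at all. For $i\in V$, let $\Omega_i$ consist of the finite values among

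$$
\Phi^{-1}(\varphi_e+D_e(i))\quad(e\in A\cup\{\hat o\}),\qquad 
\Psi^{-1}(\psi_e+D'_e(i))\quad(e\in A\cup\{\hat d\}).
$$

Note that $0\in\Omega_o$ and $0\in\Omega_d$.

**Proposition 5.1** *Let $P$ be an optimal path of least length. At each node $i$ of $P$, the value of $U_P$ belongs to $\Omega_i$.*

*Proof* Let $s$ be the position of $i$. Then $U_P(s)=C_e(s)$ for some arc $e$ of $\hat oP\hat d$. Suppose that $e$ comes before $i$, and let $Q$ be the part of $P$ between $e$ and $i$. Consider an arc $f$ of $Q$ that ends at distance $x$ from the beginning of $Q$. By (2),

$$
\varphi_e+\ell(Q)=\Phi(C_e(s))\le\Phi(C_f(s))=\varphi_f+\ell(Q)-x .
$$

So $Q$ is a forward path from $e$.

If $\ell(Q)>D_e(i)$, replace $Q$ by a shortest forward path. By Lemmas 3.3 and 3.2 the new path is optimal, and it is shorter than $P$, a contradiction. Hence $\Phi(U_P(s))=\varphi_e+D_e(i)$.

If $e$ comes after $i$, the symmetric argument gives $\Psi(U_P(s))=\psi_e+D'_e(i)$. □

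We now define an extended graph $G'$ with nodes $(i,v)$, for $i\in V$ and $v\in\Omega_i$. For each $f\in A$, every copy $(f^-,v)$ is joined to every copy $(f^+,v')$. This includes pairs of speeds that cannot be realized on $f$. Giving them suitable finite costs is what leads to a fast search.

Place $f$ on $[0,\ell_f]$. Let $K$ and $K'$ be the cones of $(0,0,v)$ and $(\ell_f,\ell_f,v')$, and let $U=\min\{K,C_f,K'\}$. The cost of the arc is

$$
w_f(v,v')=\int_{\mathbb R}\left(\frac1U-\frac1K\right)ds=\int_{\mathbb R}\left(\frac{1}{\min\{C_f,K'\}}-\frac1K\right)^+ds. \tag{5}
$$

The end speeds $\bar v=U(0)$ and $\bar v'=U(\ell_f)$ satisfy

$$
\Psi(\bar v)=\min\{\Psi(v),\psi_f,\Psi(v')+\ell_f\},\qquad 
\Phi(\bar v')=\min\{\Phi(v)+\ell_f,\varphi_f,\Phi(v')\}.
$$

On $[0,\ell_f]$, $U$ is the fastest profile with these end speeds. It brakes maximally for $s\le0$ and accelerates maximally for $s\ge\ell_f$. By (3) and its mirror identity,

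$$
w_f(v,v')=c_f(\bar v,\bar v')+t_\beta(v)-t_\beta(\bar v)+t_\alpha(v)-t_\alpha(\bar v'). \tag{6}
$$

Each cost is therefore finite and is computed with $O(1)$ operations.

**Proposition 5.2** *The least cost of a path from $(o,0)$ to $(d,0)$ in $G'$ is $T^*$. Every path of that cost projects onto an optimal path of $G$.*

*Proof* Consider a path of $G'$ with speeds $0=v_0,v_1,\dots,v_p=0$ and projection $P=f_1\cdots f_p$. Let $s_0,\dots,s_p$ be the positions of its nodes, and let $K_j$ be the cone of $(s_j,s_j,v_j)$. Thus $K_0=C_{\hat o}$ and $K_p=C_{\hat d}$. Let $h_j\geq0$ be the integrand of (5) for the $j$-th arc, translated to its place on $P$. Pointwise,

$$
\max\{1/C_{f_j},\,1/K_j\}\le 1/K_{j-1}+h_j .
$$

By induction, $1/U_P\le1/K_0+\sum_jh_j$. By (4), the cost of the path is at least $T(P)$.

Conversely, take $P$ as in Proposition 5.1 and put $v_j=U_P(s_j)$. This defines a path of $G'$. Since $U_P$ obeys all the restrictions that define $U$ on $f_j$, we have $U\ge U_P$ there, and so $\bar v=v_{j-1}$ and $\bar v'=v_j$. By (6),

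$$
w_{f_j}(v_{j-1},v_j)\le\int_{s_{j-1}}^{s_j}\frac{ds}{U_P}+t_\alpha(v_{j-1})-t_\alpha(v_j).
$$

Summing over $j$, the total cost is at most $T(P)=T^*$. □

The graph $G'$ has $O(m^3)$ arcs. The next lemma allows us to search it without listing them.

**Lemma 5.1** *For every arc $f$:*

(i) *$w_f(v,v')$ is nonnegative and nonincreasing in $v'$;*

(ii) *if $v_1\le v_2$, then $w_f(v_1,v')-w_f(v_2,v')$ is nondecreasing in $v'$ (the Monge property).*

*Proof* At a fixed position, the integrand of (5) is $(z-p)^+$, where $z$ is a nonincreasing function of $v'$ and $p$ is a nonincreasing function of $v$. This gives (i). For $p_1\ge p_2$, the difference $(z-p_1)^+-(z-p_2)^+$ is nonincreasing in $z$. This gives (ii). □

**Theorem 5.1** *For $\lambda=0$, an optimal elementary path of uniform BASP and its traveling time can be computed with $O(m^2\log m)$ operations.*

*Proof* Computing and sorting the sets $\Omega_i$ takes $O(m^2\log m)$ operations. We then run Dijkstra's algorithm on $G'$ from $(o,0)$.

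For each arc $f$ we store the functions

$$
v'\mapsto \operatorname{dist}(f^-,v)+w_f(v,v'),\qquad v'\in\Omega_{f^+},
$$

one for each settled node $(f^-,v)$. We need to insert a function and to evaluate the minimum of the stored functions at a given $v'$. Both tasks take $O(\log m)$ operations with the following standard structure, known as a Li Chao tree.

Take a balanced binary search tree on $\Omega_{f^+}$, in which each vertex holds at most one function. An inserted function starts at the root and stays at the first empty vertex it meets. At an occupied vertex, the two functions are compared at the speed of that vertex, and the smaller one is kept. By Lemma 5.1(ii), the other can be strictly smaller on only one side of that speed, and this side is determined by the order of their speeds $v$. It is passed to the child on that side, or discarded if there is none. The minimum at $v'$ is then attained by a function held on the search path to $v'$.

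By Lemma 5.1(i), among the unsettled copies of a node $i$, the one with the largest speed has a least tentative label. We keep only this copy in the heap. When $(i,v)$ is settled, we do two things:

1. For each arc $f$ leaving $i$, we insert the new function and use it to update the label of the current copy of $f^+$.
2. We compute the label of the next copy of $i$, with one query for each arc entering $i$.

Each node of $G$ has at most $2m+2$ copies. So there are $O(nm)$ extractions from the heap, and each arc causes $O(m)$ insertions, queries and heap updates. The total is $O(m^2\log m)$ operations. Proposition 5.2 and Remark 3.1 complete the proof. □

## 6 The case of vehicles with positive length

Now let $\lambda\ge0$ be arbitrary, and let each $u_e$ be constant. A node and a speed no longer describe the state of the vehicle, since the arcs under its body also matter. We show that the traveling time nevertheless splits into terms that involve only two arcs and the distance between them.

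If $e$ occupies $[x_1,x_2]$, then $C_e$ is the cone of the single restriction $(x_1,x_2+\lambda,u_e)$. We set $u_{\hat o}=u_{\hat d}=0$.

Let $e\in A\cup\{\hat o\}$ and $e'\in A\cup\{\hat d\}$. Let $Q$ be a possibly empty path of length $g$ from $e^+$ to $e'^-$, and lay $eQe'$ along the line with $Q$ on $[0,g]$. Here $\hat o$ gives the restriction $(0,0,0)$ and $\hat d$ gives $(g+\lambda,g+\lambda,0)$. We call $Q$ a *link* from $e$ to $e'$ if

$$
C_f\ge\min\{C_e,C_{e'}\}\quad\text{for every arc } f \text{ of } Q.
$$

The *delay* that $e'$ adds to $e$ is

$$
\delta(e,e',g)=\int_{\mathbb R}\left(\frac1{C_{e'}}-\frac1{C_e}\right)^+ds .
$$

**Proposition 6.1** *For every $P\in\mathcal P_{od}$,*

$$
T(P)=\min\sum_{j=1}^q\delta(e_{j-1},e_j,\ell(Q_j)),
$$

*where the minimum is over all decompositions $\hat oP\hat d=e_0Q_1e_1\cdots Q_qe_q$ in which each $Q_j$ is a link from $e_{j-1}$ to $e_j$.*

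*Proof* Decompositions exist, since all $Q_j$ may be empty. For any of them, $U_P=\min_jC_{e_j}$. With $p_j=1/C_{e_j}(s)$, we have

$$
\max_jp_j-p_0\le\sum_{j=1}^q(p_j-p_{j-1})^+ , \tag{7}
$$

an inequality analogous to Hunter's bound for a union of events [11]. Integrating and using (4), we see that the sum of the delays is at least $T(P)$.

Take a decomposition with the least $q$. Equality holds in (7) unless the sequence $C_{e_j}(s)$ has a strict increase followed later by a strict decrease. Suppose that this happens at some $s$. Choosing two such steps as close as possible, we get indices $i$ and $h\ge i+2$ with

$$
C_{e_j}(s)>\max\{C_{e_i}(s),C_{e_h}(s)\}\qquad(i<j<h).
$$

By Lemma 3.1, $C_{e_j}\ge C_{e_i}$ to the left of $s$, and $C_{e_j}\ge C_{e_h}$ to the right of $s$. Hence $C_{e_j}\ge\min\{C_{e_i},C_{e_h}\}$ for $i<j<h$. The same inequality then holds for the arcs of $Q_{i+1},\dots,Q_h$. So the whole part between $e_i$ and $e_h$ is a link, contradicting the choice of $q$. Thus (7) is an equality for this decomposition. □

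To evaluate the delays, set $\kappa_e=H(u_e)-\ell_e-\lambda$ for $e\in A$, and $\kappa_{\hat o}=\kappa_{\hat d}=0$. For $M>0$ and $x\in\mathbb R$, or for $M=0$ and $x>0$, set

$$
\Gamma(M,x)=t_\alpha(y)+t_\beta(y)+\frac{x-H(y)}{y},\qquad y=\max\{M,H^{-1}(x^+)\},
$$

and let $\Gamma(0,0)=0$. For a given pair $e,e'$, put

$$
M=\max\{u_e,u_{e'}\},\qquad z(g)=\varphi_e+g+\psi_{e'}-\lambda,\qquad Y(g)=\max\{M,H^{-1}(z(g)^+)\}.
$$

Let $I(y)=\{s:C_e(s)\le y\}$ and $I'(y)=\{s:C_{e'}(s)\le y\}$. These sets are closed intervals or are empty. The next lemma is proved in Appendix B.

**Lemma 6.1** *The sets $I(y)$ and $I'(y)$ intersect if and only if $y\ge Y(g)$. Moreover,*

$$
\delta(e,e',g)=\Gamma\big(M,\max\{\kappa_e,\kappa_{e'},z(g)\}\big)-\Gamma(u_{e'},\kappa_{e'}), \tag{8}
$$

*and this value is nondecreasing in $g$.*

Therefore only a shortest link between two arcs is of interest. Links have the following structure.

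**Lemma 6.2** *A path $Q$ from $e^+$ to $e'^-$ is a link if and only if $Q=Q_1Q_2Q_3$, where $Q_1$ is a forward path from $e$, $Q_3$ is a backward path to $e'$, and $u_f\ge Y(\ell(Q))$ for every arc $f$ of $Q_2$. Any of the three parts may be empty.*

*Proof* Let $g=\ell(Q)$, and let an arc $f$ of $Q$ occupy $[x_1,x_2]$. Since $\min\{C_e,C_{e'}\}$ is admissible, it lies below $C_f$ if and only if

$$
[x_1,x_2+\lambda]\subseteq I(u_f)\cup I'(u_f). \tag{9}
$$

Suppose that $Q$ has the stated form. The arcs of $Q_1$ and $Q_3$ are covered by Lemma 3.3. For $f$ in $Q_2$, Lemma 6.1 shows that the right side of (9) is an interval. It contains the intervals of the restrictions of $e$ and $e'$, hence it contains $[0,g+\lambda]$. So (9) holds.

Conversely, let $Q$ be a link, and let $\sigma$ be given by Lemma 3.1 for $C_e$ and $C_{e'}$. Let $Q_1$ be the prefix formed by the arcs with $x_2+\lambda\le\sigma$. Let $Q_3$ be the suffix formed by the remaining arcs with $x_1\ge\sigma$, and let $Q_2$ be the rest.

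- For $f$ in $Q_1$, (9) gives $C_e(x_2+\lambda)\le u_f$. By (2), $\varphi_e+x_2\le\varphi_f$.
- For $f$ in $Q_3$, (9) gives $C_{e'}(x_1)\le u_f$. By (2), $\psi_{e'}+g-x_1\le\psi_f$.
- For $f$ in $Q_2$, we have $\sigma\in[x_1,x_2+\lambda]$, so $C_e(\sigma)=C_{e'}(\sigma)\le u_f$. By Lemma 6.1, $u_f\ge Y(g)$. □

**Theorem 6.1** *For every $\lambda\ge0$, if the limit is constant on each arc, an optimal elementary path of uniform BASP and its traveling time can be computed with $O(m^3)$ operations.*

*Proof* For each arc $f$, consider the subgraph of arcs with limit at least $u_f$. In it, compute the distances $R_f(i)$ from each node $i$ to $f^-$, and $R'_f(i)$ from $f^+$ to $i$. Then compute

$$
E(e,f)=\min_i\{D_e(i)+R_f(i)\},\qquad E'(f,e')=\min_i\{R'_f(i)+D'_{e'}(i)\}.
$$

For each pair $e,e'$, let $g^*(e,e')$ be the least of the following candidates:

- $g_0=\min_i\{D_e(i)+D'_{e'}(i)\}$;
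- $g_f=E(e,f)+\ell_f+E'(f,e')$, for each $f$ such that $g_f$ is finite and $u_f\ge Y(g_f)$.

All this takes $O(m^3)$ operations.

By Lemma 6.2, each finite candidate is the length of a link. Conversely, let $Q=Q_1Q_2Q_3$ be a link. If $Q_2$ is empty, then $g_0\le\ell(Q)$. Otherwise, let $f$ be an arc of $Q_2$ with least limit. Then $g_f\le\ell(Q)$, and $u_f\ge Y(\ell(Q))\ge Y(g_f)$, so $g_f$ is a candidate. Thus $g^*(e,e')$ is the least length of a link.

Form a graph with node set $A\cup\{\hat o,\hat d\}$. Whenever $g^*(e,e')$ is finite, join $e$ to $e'$ with cost $\delta(e,e',g^*(e,e'))\ge0$. Find a shortest path from $\hat o$ to $\hat d$ by Dijkstra's algorithm. By Proposition 6.1 and the monotonicity of $\delta$, its cost is at most $T^*$.

Inserting the shortest links turns this path into some $P\in\mathcal P_{od}$. By Proposition 6.1, $T(P)$ is at most that cost, so $P$ is optimal. Cycles are removed as in Remark 3.1. □

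### 6.1 The case of rational data

**Proposition 6.2** *In the basic case with rational data and any rational $\lambda\ge0$, a path with $T(P)\le T^*+\epsilon$ can be found in bit time polynomial in the input size and $\log(1/\epsilon)$, for $\epsilon\in(0,1)$. An optimal path can be found in polynomial bit time with an oracle that compares sums of square roots of nonnegative rationals.*

*Proof* Let $\gamma=1/a+1/b$, so that $H(y)=\gamma y^2/2$. The test $u_f\ge Y(g)$ reads $u_f\ge M$ and $H(u_f)\ge z(g)$, and involves only rationals. Hence the values $g^*$ and their links are computed exactly in polynomial bit time.

We have $\Gamma(M,x)=\sqrt{2\gamma x}$ if $x\ge H(M)$, and $\Gamma(M,x)=\gamma M/2+x/M$ otherwise. Since $\kappa_{e'}\le H(u_{e'})$, each cost (8) is a rational plus, possibly, the square root of a rational. The oracle therefore performs all comparisons in the last run of Dijkstra's algorithm.

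Without the oracle, round each cost upwards by at most $\epsilon/(m+1)$. This suffices because an elementary path of the final graph has at most $m+1$ arcs. □

**Remark 6.1** The need to compare sums of square roots is not caused by the choice of the route. Let $a=b=1$, $\lambda=0$, and let $n_1,\dots,n_r$ be positive integers. Take a single path in which $r+1$ arcs with length and limit $1$ alternate with $r$ arcs with length $n_j-1$ and limit $n_j$. Its traveling time is $2\sum_j\sqrt{n_j}-r+2$. So deciding $T^*\le t$ exactly contains the square-root sum problem, whose membership in P is a long-standing open question (see, for instance, [7]).

**Theorem 6.2** *BASP($S$) is solvable in polynomial bit time if $|S|=1$, and it is NP-hard if $|S|\ge2$.*

*Proof* Combine Propositions 6.2 and 4.1. □

## 7 Conclusions

The NP-hardness of BASP comes from differences between the acceleration bounds of the arcs. When the bounds belong to the vehicle, the fastest route is found exactly with $O(m^2\log m)$ operations for a point vehicle. For a vehicle of any length, $O(m^3)$ operations suffice if the limit is constant on each arc. Neither bound depends on the numerical data, and the exponent of the first is optimal under the $k$-Cycle Hypothesis.

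We do not know whether near-quadratic time is possible for $\lambda>0$. We have not treated positive length together with continuously varying limits, and we have not tested the algorithms experimentally.

## Appendix

### A Proof of Proposition 4.1

Let $(a_1,b_1)$ and $(a_2,b_2)$ be distinct members of $S$. Traveling times are unchanged if we reverse all arcs, exchange $o$ with $d$, and exchange the two bounds on each arc. So we may assume that $a_1>a_2$. Define the constants

$$
c=\frac1{a_2}-\frac1{a_1},\qquad \gamma=\frac1{a_2}+\frac1{b_2},\qquad \zeta=\frac{\gamma}{a_2},\qquad \theta=\frac{a_2c^2}{a_1(\zeta-c^2)}.
$$

Since $0<c<1/a_2$, we have $\zeta-c^2>1/(a_2b_2)$, and hence $0<\theta<b_2/a_1$. Fix an integer $N$ with $\theta N\ge2$ and $(b_2/a_1-\theta)N\ge1$.

Consider an instance of the NP-complete Partition problem [10], given by positive integers $n_1,\dots,n_r$ with sum $W$. Put $L=NW$. The graph is a chain made of:

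- one arc of length $\theta L-W/2-r>0$;
- for each $j$, two parallel arcs of lengths $1$ and $1+n_j$;
- a last arc of length $L$.

The last arc has bounds $(a_2,b_2)$, and all others have bounds $(a_1,b_1)$. The common speed limit is $1+2a_1\sum_e\ell_e$, which is never reached.

A path selects a set $J\subseteq\{1,\dots,r\}$. Its length before the last arc is

$$
X=\theta L-\frac W2+\sum_{j\in J}n_j\le\frac{b_2}{a_1}L .
$$

Under full acceleration, the vehicle enters the last arc with speed $v=\sqrt{2a_1X}\le\sqrt{2b_2L}$, from which it can still stop at $d$. So the optimal profile accelerates up to a speed $y\ge v$ on the last arc and then brakes. Here

$$
\frac{y^2-v^2}{2a_2}+\frac{y^2}{2b_2}=L,
$$

and the traveling time is

$$
\tau(v)=\frac v{a_1}+\frac{y-v}{a_2}+\frac y{b_2}=\sqrt{2\gamma L+\zeta v^2}-cv .
$$

The derivative of $\tau$ vanishes at $v_*=\sqrt{2a_1\theta L}$. Thus $v=v_*$ exactly when $J$ solves Partition.

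Below, $\eta_1,\eta_2,\eta$ denote positive rationals that depend only on the two pairs. On $[0,\sqrt{2b_2L}]$,

$$
\tau''(v)=\frac{2\gamma\zeta L}{(2\gamma L+\zeta v^2)^{3/2}}\ge\frac{\eta_1}{\sqrt L}.
$$

If $J$ does not solve Partition, then $|X-\theta L|\ge\frac12$, so

$$
|v-v_*|=\frac{2a_1|X-\theta L|}{v+v_*}\ge\frac{\eta_2}{\sqrt L}.
$$

In that case $\tau(v)-\tau(v_*)\ge\frac12\eta_1\eta_2^2L^{-3/2}\ge\eta/L^2$. Choose $\epsilon=\eta/(2L^2)$. If Partition has a solution, every path with $T(P)\le T^*+\epsilon$ selects one. The instance and $\epsilon$ have polynomial size. □

### B Proof of Lemma 6.1

Let $(l,r,u_e)$ and $(l',r',u_{e'})$ be the restrictions of $e$ and $e'$, and set

$$
\mu=l+\Psi(u_e),\quad \nu=r-\Phi(u_e),\quad \mu'=l'+\Psi(u_{e'}),\quad \nu'=r'-\Phi(u_{e'}).
$$

The set $I(y)$ is empty for $y<u_e$, and equals $[\mu-\Psi(y),\nu+\Phi(y)]$ for $y\ge u_e$. The analogous statement holds for $I'(y)$. From the definitions, for real and fictitious arcs alike,

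$$
\mu-\nu=\kappa_e,\qquad \mu'-\nu'=\kappa_{e'},\qquad \mu'-\nu=z(g).
$$

The first restriction precedes the second. Hence $\mu\le\mu'$ if $u_e\le u_{e'}$, and $\nu\le\nu'$ otherwise. In both cases $\mu-\nu'\le\max\{\kappa_e,\kappa_{e'}\}$, so

$$
x:=\max\{\mu,\mu'\}-\min\{\nu,\nu'\}=\max\{\kappa_e,\kappa_{e'},z(g)\}.
$$

The two sets intersect exactly when $y\ge M$ and $H(y)\ge x$, and the intersection then has length $H(y)-x$. Since $\kappa_e,\kappa_{e'}\le H(M)$, this condition is equivalent to $y\ge Y(g)$. This proves the first claim.

For each $s$, the quantity $(1/C_{e'}(s)-1/C_e(s))^+$ is the integral of $y^{-2}$ over those $y$ for which $s\in I'(y)\setminus I(y)$. By Tonelli's theorem,

$$
\delta(e,e',g)=\int_0^\infty\frac{H(y)-|I(y)\cap I'(y)|}{y^2}\,dy-\int_0^\infty\frac{H(y)-|I'(y)|}{y^2}\,dy .
$$

Both integrals converge, because their numerators are $O(y^2)$ near zero and constant for large $y$. The first equals

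$$
\int_0^M\frac{H(y)}{y^2}\,dy+\int_M^\infty\frac{\min\{H(y),x\}}{y^2}\,dy. \tag{10}
$$

For $v>0$, integration by parts gives

$$
\int_0^v \frac{H(y)}{y^{2}}\,dy=t_\alpha(v)+t_\beta(v)-\frac{H(v)}{v}.
$$

Taking $v=\max\{M,H^{-1}(x^+)\}$ shows that (10) equals $\Gamma(M,x)$. If $M=x=0$, both are zero. In the same way, the second integral equals $\Gamma(u_{e'},\kappa_{e'})$. This proves (8). Finally, (10) is nondecreasing in $x$, and $x$ is nondecreasing in $g$. □
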